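\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Which Functional ARMA Specifications Can Be Tested?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the orders for which the functional ARMA$(p,q)$ hypothesis admits a test that has asymptotic level $\alpha$ and is consistent against all fixed alternatives. Among invertible linear processes with square-integrable autoregressive kernels, independent innovations of bounded kurtosis and a well-conditioned spectrum, such a test exists if and only if $pq=0$. The negative half rests on an approximation theorem: a large class of Gaussian processes can be approximated in relative entropy per observation by causal and invertible models of the fixed order $(1,1)$. It follows that functional ARMA orders cannot be estimated consistently. A bound on the norms of the coefficient operators restores power against Gaussian alternatives with finite-dimensional dynamics that violate the Yule--Walker equations; this power can tend to one exactly when the bound is $o(\sqrt n)$. Even for small operators, at a generic Gaussian mixed model no locally valid test detects $n^{-1/2}$ alternatives. For pure autoregressions we construct a test with exact asymptotic level and power against $n^{-1/2}$ alternatives. It uses no dimension reduction and requires neither smoothness of the kernels nor any rate of decay or spacing of the eigenvalues.
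\end{abstract}

\section{Introduction}\label{sec1}

Functional autoregressive (FAR), moving-average (FMA) and mixed (FARMA) processes are the standard linear models for sequences of random curves; see \cite{Bosq} and \cite{KKW}. Estimators of the operators of a FARMA model of given orders were developed by \cite{Kuenzer} and \cite{KRA}. To use them, one has to choose the orders and check the choice against the data. For vector time series this is a classical matter \citep{HD}.

For pure autoregressions, tests have been proposed by \cite{KR}, \cite{Zhang}, \cite{GRF}, \cite{KKR} and \cite{AL}. They project the data or the operator onto finitely many directions. The underlying difficulty is that estimating the operator is ill-posed \citep{Mas}; rates for ridge estimators, for instance, are derived under source conditions \citep{Zhao}. Recently, \cite{CDZ} proposed a framework that also includes mixed models. They approximate the process by a long autoregression and measure how far its kernels are from those of the hypothesized model. Their aim is a test that has the correct asymptotic level under every FARMA$(p,q)$ process and is consistent under every fixed alternative. This presupposes that a FARMA model restricts the autoregressive kernels in a way that data can reveal.

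We show that mixed models do not, and we settle the testing problem for all orders. In the class of linear processes defined in Section~\ref{sec2}, \emph{a valid and consistent test of the FARMA$(p,q)$ hypothesis exists if and only if $pq=0$} (Theorem~\ref{thm_dich}).

Our first ingredient is that the order $(1,1)$ is universal. Under either of two conditions on its kernels, a Gaussian process in our class is a limit of causal and invertible FARMA$(1,1)$ processes in relative entropy per observation (Theorem~\ref{thm_univ}). No test of a mixed model has power above its size at such a process. It does not help to require the level only asymptotically, and separately at each null process. Every such test is inconsistent at a generic Gaussian FAR$(p+1)$ process, and consistent order selection is impossible (Theorem~\ref{thm_baire}). The approximating models may have large coefficient operators, so we also study null hypotheses that bound their norms. We find a sharp threshold at norms of order $\sqrt n$ (Theorem~\ref{thm_norm}). Moreover, at generic Gaussian mixed models, including arbitrarily small ones, locally valid tests have no power at the rate $n^{-1/2}$ (Theorem~\ref{thm_local}).

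The second ingredient is a test for FAR$(k)$ models. It correlates residuals with weights that are computed recursively from the past and are nearly orthogonal to the regressors in the sample. The error in estimating the operator then drops out, however slowly the estimator converges. The test has exact asymptotic level and detects $n^{-1/2}$ alternatives (Theorem~\ref{thm_far}). In comparison, \cite{CDZ} impose matching polynomial upper and lower bounds on the variances of the basis coefficients and retain at most about $n^{2/17}$ of them. Their setting does allow nonlinear processes, while we assume independent innovations.

Several ideas have antecedents. Our approximation starts from a fact of finite-dimensional systems theory: the closure of a VARMA model contains systems with longer lags and small state dimension \citep[Chapter~2]{HD}. The closest impossibility result for functional data is due to \cite{LSP}. It concerns conditional independence for i.i.d.\ Gaussian curves and tests of uniform level, and it leaves room for pointwise valid tests. Topological criteria for testability were given by \cite{DP}, and Theorem~\ref{thm_local} establishes local just-identification in the sense of \cite{CS}. Predictable decorrelating weights were introduced for finite-dimensional adaptive regression by \cite{DMST}. Our recursion is a preconditioned normalized least mean squares filter, whose energy identity is well known in signal processing \citep{Sayed}.

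Section~\ref{sec2} introduces the setting and explains the approximation. The tests are defined in Section~\ref{sec3}, and the results are stated in Section~\ref{sec4}. All proofs are in the appendices. We do not study finite-sample performance numerically.

\section{FARMA$(1,1)$ approximation of functional time series}\label{sec2}

\textbf{Convention}: We write $H=\mathcal L^2([0,1])$ and $(x\otimes y)u=\ip{y}{u}x$. The symbol $\|\cdot\|$ stands for the norm of a vector or the operator norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm, which is the $\mathcal L^2$-norm of the kernel. Spaces are complexified when a power series is evaluated at $z\in\mathbb C$. For a process with law $P$, the law of $(Y_1,\dots,Y_n)$ is $P_n$, and $\KL$ is relative entropy. A test $\phi_n$ is a measurable function of $(Y_1,\dots,Y_n)$ with values in $[0,1]$. A set is \emph{residual}, and its elements are \emph{generic}, if it contains a countable intersection of dense open sets. Constants $C$ may change from line to line.

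We consider processes with an autoregressive representation
\begin{equation}\label{ar}
Y_t=\sum_{j\ge1}\Pi_jY_{t-j}+\varepsilon_t,\qquad \Pi(z)=\sum_{j\ge1}\Pi_jz^j .
\end{equation}

\begin{assumption}\label{ass1}
The $\varepsilon_t$ are i.i.d., centered and square-integrable with injective covariance operator $\Sigma$, and $\EE\ip{\varepsilon_t}{x}^4\le C\ip{\Sigma x}{x}^2$ for all $x\in H$. Moreover, $\sum_jj\|\Pi_j\|_2<\infty$, and $I-\Pi(z)$ is invertible for $|z|\le1$.
\end{assumption}

Put $\Psi(z)=(I-\Pi(z))^{-1}=\sum_{j\ge0}\Psi_jz^j$. Lemma~\ref{aux}(i) and differentiation in $z$ give $\sum_j(1+j)\|\Psi_j\|<\infty$. The stationary solution of \eqref{ar} is $Y_t=\sum_j\Psi_j\varepsilon_{t-j}$.

\begin{assumption}\label{ass2}
For some $M\ge1$ and all $|z|=1$, we have $M^{-2}\Sigma\le\Psi(z)\Sigma\Psi(z)^*\le M^2\Sigma$.
\end{assumption}

Thus the standardized scores have a spectral density that is bounded above and below. This is the counterpart of the covariance conditions in Assumptions 4.1 and 4.2 of \cite{CDZ}. Let $\cP$ be the class of all processes satisfying Assumptions~\ref{ass1} and~\ref{ass2}; the constants may depend on the process. A member of $\cP$ is FARMA$(p,q)$ if
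\begin{equation}\label{farma}
\Theta(z)(I-\Pi(z))=\Phi(z),\qquad \Phi(z)=I-\sum_{i=1}^pA_iz^i,\quad\Theta(z)=I+\sum_{j=1}^qB_jz^j,
\end{equation}
for bounded operators $A_i,B_j$ such that $\Phi(z)$ and $\Theta(z)$ are invertible for $|z|\le1$. This is the usual causal and invertible model $Y_t=\sum_iA_iY_{t-i}+\varepsilon_t+\sum_jB_j\varepsilon_{t-j}$. We call it \emph{mixed} if $p,q\ge1$.

Let $\lambda_1\ge\lambda_2\ge\dots>0$ and $e_1,e_2,\dots$ be the eigenvalues and eigenfunctions of $\Sigma$. For an operator $T$ with entries $T_{kl}=\ip{Te_l}{e_k}$, let $\wt T$ have entries $(\lambda_l/\lambda_k)^{1/2}T_{kl}$. Then $T\Sigma^{1/2}=\Sigma^{1/2}\wt T$, so $\wt T$ describes the action of $T$ on standardized scores. Define
\[
\cB=\big\{T:\ |T|_\cB^2:=\|T\|_2^2+\|\wt T\|_2^2<\infty\big\},\qquad |\Pi|_*=\sum_{j\ge1}j\,|\Pi_j|_\cB .
\]
Operators with finitely many nonzero entries are called \emph{finite matrices}. They are dense in $\cB$. For Brownian innovations, $|\Pi|_*<\infty$ holds if the kernels $\psi_j(u,v)$ of $\Pi_j$ are absolutely continuous in $u$, vanish at $u=0$ and satisfy $\sum_jj\|\partial_u\psi_j\|_{\mathcal L^2}<\infty$.

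Fix $\Sigma$. For $m\in\{1,2,\dots,\infty\}$, let $\cA_m$ be the set of Gaussian processes satisfying Assumption~\ref{ass1} with this $\Sigma$, with $|\Pi|_*<\infty$, and with $\Pi_j=0$ for $j>m$. We identify a process with its coefficients, so that $\cA_m$ is an open subset of a Banach space with norm $|\cdot|_*$. By Lemma~\ref{lem_std}, $\cA_m\subset\cP$.

The following example shows the mechanism behind the approximation.

\begin{example}\label{ex}\rm
Write $y_{t,k}$ and $\varepsilon_{t,k}$ for coordinates in the basis $(e_k)$. Let $y_{t,1}=cy_{t-2,1}+\varepsilon_{t,1}$ with $0<|c|<1$, and let all other coordinates be noise. The lag-one autocovariance vanishes and the lag-two autocovariance does not, so the process is not FARMA$(1,1)$. Now replace the second coordinate by $y_{t,2}=\delta y_{t-1,1}+\varepsilon_{t,2}$. For small $\delta$ this barely changes the law of a Gaussian sample. However,
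\[
y_{t,1}=(c/\delta)\,y_{t-1,2}+\varepsilon_{t,1}-(c/\delta)\,\varepsilon_{t-1,2},
\]
and the modified process is a causal and invertible FARMA$(1,1)$ process.
\end{example}

A faint copy of the past is stored in a spare coordinate. The autoregressive operator amplifies it, and the moving-average operator cancels the amplified noise. A vector of fixed dimension has limited room for such copies, but a curve does not. Both operators are needed, which is why pure models behave differently.

\section{Model specification tests}\label{sec3}

We say that tests $\phi_n$ are \emph{valid} for a null hypothesis if $\limsup_n\EE_P\phi_n\le\alpha$ for each null process $P$. They are \emph{consistent} at $Q$ if $\EE_Q\phi_n\to1$.

\subsection{A test for FAR$(k)$ models}\label{sec31}

Let $k\ge1$. Collect the lags inside and outside the model in
\[
X_t=(Y_{t-1},\dots,Y_{t-k})\in H^k,\qquad G_t=(2^{-j}Y_{t-k-j})_{j\ge1}\in\ell^2(H),
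\]
where unobserved curves are replaced by zero. Put $n_0=\lfloor n^{2/3}\rfloor$ and $a=n^{-1/4}$.

\begin{enumerate}
\item From the first $n_0$ curves, compute $\wh\Gamma_X=n_0^{-1}\sum_{t=k+1}^{n_0}X_t\otimes X_t$ and
\[
\wh A=\Big(\frac1{n_0}\sum_{t=k+1}^{n_0}Y_t\otimes X_t\Big)(\wh\Gamma_X+aI)^{-1},\qquad K=a(\wh\Gamma_X+aI)^{-1}.
\]
\item Starting from $U_{n_0}=0$, compute for $t=n_0+1,\dots,n$
\begin{equation}\label{rec}
Z_t=K^{1/2}X_t,\qquad W_t=\frac{G_t-U_{t-1}Z_t}{1+\|Z_t\|^2},\qquad U_t=U_{t-1}+W_t\otimes Z_t .
\end{equation}
\item With $\wh\varepsilon_t=Y_t-\wh AX_t$, set $T_n=n^{-1/2}\sum_{t>n_0}W_t\otimes\wh\varepsilon_t$.
\item Let $\wh\nu_i$ and $\wh\lambda_l$ be the eigenvalues of $\wh\Omega=n^{-1}\sum_{t>n_0}W_t\otimes W_t$ and $\wh\Sigma=n^{-1}\sum_{t>n_0}\wh\varepsilon_t\otimes\wh\varepsilon_t$. Let $\wh c_\alpha$ be the $(1-\alpha)$-quantile of $\sum_{i,l}\wh\nu_i\wh\lambda_lN_{il}^2$ given the data, where the $N_{il}$ are independent standard normal variables. Reject if
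\begin{equation}\label{testfar}
\|T_n\|_2^2>\wh c_\alpha .
\end{equation}
\end{enumerate}

\subsection{A test for FARMA models with bounded coefficients}\label{sec32}

Let $\cN(R,\Lambda)$ consist of the processes in $\cP$ that have a representation \eqref{farma} with all $\|A_i\|,\|B_j\|\le R$ and that satisfy
\begin{equation}\label{mom}
\Big(\sum_j\|\Psi_j\|\Big)^2\big(\EE\|\varepsilon_0\|^4\big)^{1/2}\le\Lambda .
\end{equation}
Put $\Gamma(h)=\EE[Y_t\otimes Y_{t-h}]$. For $h\ge0$ let $\wh\Gamma(h)=n^{-1}\sum_{t=h+1}^nY_t\otimes Y_{t-h}$ and $\wh\Gamma(-h)=\wh\Gamma(h)^*$. We measure the violation of the Yule--Walker equations by
\[
S_R=\inf_{\|A_i\|\le R}\ \sum_{h>q}2^{-h}\Big\|\Gamma(h)-\sum_{i=1}^pA_i\Gamma(h-i)\Big\|_2 .
\]
Let $S_\infty=\inf_RS_R$, and let $\wh S_R$ be the sample version of $S_R$. The test rejects $\cN(R,\Lambda)$ if
\begin{equation}\label{testR}
\sqrt n\,\wh S_R>(p+3)(1+pR)\Lambda/\alpha .
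\end{equation}

\section{Main results}\label{sec4}

\subsection{FARMA$(1,1)$ approximation}

\begin{theorem}\label{thm_univ}
Let $Q\in\cP$ be Gaussian and satisfy one of the following conditions:
\begin{itemize}
\item[(a)] $|\Pi|_*<\infty$;
\item[(b)] $\|\Pi_j\|_2$ decays geometrically and $\inf_k\lambda_{2k}/\lambda_k>0$.
\end{itemize}
For every $\eta>0$ there is a FARMA$(1,1)$ process $P\in\cP$ with the same innovations, and with autoregressive coefficients $\Pi'_j$, such that
\[
|\Pi'-\Pi|_*\le\eta\qquad\text{and}\qquad\KL(Q_n\mid P_n)\le\eta n\quad\text{for all }n .
\]
In case (a), the two coefficient operators of $P$ can be chosen as finite matrices, and $P\in\cA_m$ if $Q\in\cA_m$.

Consequently, for any $n$ and $p,q\ge1$, a test whose rejection probability is at most $\alpha$ at all Gaussian FARMA$(p,q)$ processes with innovation covariance $\Sigma$ has power at most $\alpha$ at $Q$.
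\end{theorem}

Condition (a) allows any eigenvalues. If $\lambda_k\asymp k^{-s}$, as in \cite{CDZ}, condition (b) covers \emph{every} Gaussian FARMA process in $\cP$ with square-integrable coefficient kernels, of any orders. In that case the standardized operators need not be Hilbert--Schmidt, so truncating them is not a small perturbation. The proof instead stores an infinite-dimensional state in the curve. The resulting operators are bounded and their sum is Hilbert--Schmidt.

\subsection{Validity and consistency of specification tests}

The last statement of Theorem~\ref{thm_univ} concerns tests whose level is uniform over the null hypothesis. The next result requires no uniformity.

\begin{theorem}\label{thm_baire}
Let $m\in\{2,3,\dots,\infty\}$ and $\alpha\in[0,1)$, and let $\mathcal U$ be a nonempty open subset of $\cA_m$. Suppose that $\limsup_n\EE_P\phi_n\le\alpha$ for every FARMA$(1,1)$ process $P\in\mathcal U$. Then, for all $Q$ in a residual subset of $\mathcal U$, the process $Q$ is not FARMA$(p,q)$ for any $p<m$ and any $q$, and yet
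\[
\liminf_{n\to\infty}\EE_Q\phi_n\le\alpha .
\]
In particular, the order $\min\{p+q: Q\text{ is FARMA}(p,q)\}$ has no estimator that is consistent throughout $\cA_3$.
\end{theorem}

Here $\Sigma$ is known and the dependence may be arbitrarily weak. The proof shows that validity is needed only at FARMA$(1,1)$ processes whose operators are uniquely identified. Proposition 4.2 of \cite{CDZ} asserts validity and consistency of a FARMA test under the regularity conditions of that paper. For $p,q\ge1$, these two properties cannot hold together, for any test, on a class containing a nonempty open subset of $\cA_{p+1}$. The consistency argument there uses a pseudo-true model at positive distance from the true kernels, whereas by Theorem~\ref{thm_univ} the distance to the model is zero.

For pure autoregressions the situation is the opposite.

\begin{theorem}\label{thm_far}
Let $k\ge1$ and $\alpha\in(0,1)$, and let $P\in\cP$ have coefficients $\Pi_j$.

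(a) Suppose that $P$ is FAR$(k)$. Let the data follow \eqref{ar} with the innovations of $P$ and coefficients $\Pi_j+h_j/\sqrt n$, where $\sum_j\|h_j\|<\infty$. Then the rejection probability of the test \eqref{testfar} converges. The limit equals $\alpha$ if $h_j=0$ for all $j>k$, and exceeds $\alpha$ otherwise.

(b) If $P$ is not FAR$(k)$, the test \eqref{testfar} is consistent at $P$.
\end{theorem}

The case $h=0$ of part (a) gives the exact asymptotic level. The same tuning parameters serve for every process in $\cP$. Together, these results answer the question in the title.

\begin{theorem}\label{thm_dich}
Let $p,q\ge0$ and $\alpha\in(0,1)$. There are tests that are valid at every FARMA$(p,q)$ process in $\cP$ and consistent at every other process in $\cP$ if and only if $pq=0$.
\end{theorem}

\subsection{Mixed models with bounded coefficients}

We next determine how strong a bound on the operators must be for a mixed model to become refutable.

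\begin{theorem}\label{thm_norm}
Let $p,q\ge1$, $\alpha\in(0,1)$ and $R_n\ge1$.

(a) For every $n$, the test \eqref{testR} with $R=R_n$ has rejection probability at most $\alpha$ on $\cN(R_n,\Lambda)$. It is consistent at every $Q\in\cP$ with $\sqrt n\,S_{R_n}/R_n\to\infty$.

(b) Let $Q$ be a Gaussian FARMA process of any orders whose coefficients are finite matrices. Suppose that $S_\infty>0$ and that \eqref{mom} holds with strict inequality. Tests with rejection probability at most $\alpha$ on $\cN(R_n,\Lambda)$ that are consistent at $Q$ exist if and only if $R_n=o(\sqrt n)$. If $R_n/\sqrt n\to\infty$, all tests of this level satisfy $\limsup_n\EE_Q\phi_n\le\alpha$.
\end{theorem}

For instance, $S_\infty>0$ when the only nonzero coefficient is $\Pi_{p+1}=c\,e_1\otimes e_1$, as one sees by taking $h$ to be a large multiple of $p+1$.

A norm bound does not restore the local power found in Theorem~\ref{thm_far}. Let $\Xi\subset\cB^{p+q}$ be the open set of parameters $\vartheta=(A_1,\dots,A_p,B_1,\dots,B_q)$ for which $\Phi(z)$ and $\Theta(z)$ are invertible for $|z|\le1$. Write $P^\vartheta$ for the corresponding Gaussian process and $\Pi^\vartheta$ for its autoregressive coefficients.

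\begin{theorem}\label{thm_local}
Let $p,q\ge1$. The following holds for all $\vartheta$ in a residual subset of $\Xi$. Suppose that tests $\phi_n$ satisfy
\begin{equation}\label{locvalid}
\limsup_{n\to\infty}\EE_{P^{\vartheta+g/\sqrt n}}\,\phi_n\le\alpha\qquad\text{for every }g\in\cB^{p+q}.
\end{equation}
Let $|h|_*<\infty$, and let $Q^{(n)}\in\cA_\infty$ have coefficients $\Pi^\vartheta+h/\sqrt n$. Then $\limsup_n\EE_{Q^{(n)}}\phi_n\le\alpha$. For generic $h$, none of the processes $Q^{(n)}$ is FARMA of any orders.
\end{theorem}

Condition \eqref{locvalid} involves only an arbitrarily small neighborhood of $\vartheta$. By Theorem~\ref{thm_far}(a), the test \eqref{testfar} satisfies the corresponding condition for $q=0$ and still has local power.

\appendix

\section{Technical proofs of main results}

\textbf{Proof of Theorem~\ref{thm_univ}}. By Lemmas~\ref{lem_std}(iii) and~\ref{lem_kl}, it suffices to find FARMA$(1,1)$ coefficients $\Pi'$ with $|\Pi'-\Pi|_*$ arbitrarily small. The statement on tests then follows from Pinsker's inequality, since every FARMA$(1,1)$ process is FARMA$(p,q)$.

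In both cases we write $\Pi_j=OF^{j-1}J$, where $F$ acts on a state space $\mathcal S$ and has spectral radius less than one. For an isometry $D:\mathcal S\to H$ we set
\begin{equation}\label{pert}
\Pi'_j=(O+\delta D)F^{j-1}J .
\end{equation}
By Lemma~\ref{lem_real}, two properties are needed. First, $\sum_jj|DF^{j-1}J|_\cB<\infty$. Second, $O+\delta D$ has a bounded left inverse for arbitrarily small $\delta>0$.

(a) After a first approximation, we may assume that $\Pi_j=0$ for $j>m$ with $m$ finite, and that all $\Pi_j$ are supported on the first $d$ rows and columns. Let $\mathcal S=\mathrm{span}(e_1,\dots,e_d)^m$ and
\[
F(s_1,\dots,s_m)=(0,s_1,\dots,s_{m-1}),\qquad Os=\sum_j\Pi_js_j .
\]
Let $J$ place the first $d$ coordinates of its argument in the first slot. Let $D$ map $\mathcal S$ isometrically onto $\mathrm{span}(e_{d+1},\dots,e_{d+md})$. The first property is clear. Since $D^*O=0$, the operator $\delta^{-1}D^*$ is a left inverse of $O+\delta D$. Lemma~\ref{lem_real} gives the finite matrices
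\begin{equation}\label{AB}
B=-\delta^{-1}(O+\delta D)FD^*,\qquad A=(O+\delta D)J-B .
\end{equation}
As $F^m=0$, we have $B^m=0$ and $\Pi'_j=0$ for $j>m$.

(b) Choose $\rho<r<1$ such that $V=(\sum_j\rho^{-2j}\Pi_j^*\Pi_j)^{1/2}$ is Hilbert--Schmidt. By Lemma~\ref{aux}(ii), $\Pi_j=O_jV$ with $\|O_j\|\le\rho^j$. Diagonalize $V$, with eigenvalues $v_k\ge0$, and choose square-summable $v_k'>0$ with $v_k/v_k'\to0$. This yields $V=V_0V_1$, where $V_0$ is compact and $V_1$ is positive, injective and Hilbert--Schmidt. On $\mathcal S=\ell^2(H)$ define
\[
Jx=(V_1x,0,\dots),\qquad Fs=r\,(0,s_1,s_2,\dots),\qquad Os=\sum_jr^{1-j}O_jV_0s_j .
\]
Then $\Pi_j=OF^{j-1}J$. The operator $O$ is a norm-convergent sum of compact operators, hence compact. For any isometry $D$, the operator $D^*(O+\delta D)=D^*O+\delta I$ is therefore invertible for all but countably many $\delta$. This gives the second property.

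It remains to choose $D$. Let $\sigma_1\ge\sigma_2\ge\dots$ and $u_1,u_2,\dots$ be the singular values and left singular vectors of $V_1\Sigma^{1/2}$. This operator has dense range, so the $u_k$ form a basis of $H$. Put $c=\inf_k\lambda_{2k}/\lambda_k$. Lemma~\ref{aux}(iii) gives $\sigma_{2k}^2\le\sigma_{2k-1}^2\le s_k(V_1)^2\lambda_k$, and hence
\[
\sum_k\sigma_k^2/\lambda_k\le(2/c)\|V_1\|_2^2<\infty .
\]
List the pairs $(j,k)\in\mathbb N^2$ in nondecreasing order of $j^2k$, and let $\iota(j,k)$ be the position of $(j,k)$. At most $2x$ pairs have $j^2k\le x$, so $\iota(j,k)\le2j^2k$. With $\gamma=\log_2(1/c)$, it follows that $\lambda_{\iota(j,k)}\ge c(2j^2)^{-\gamma}\lambda_k$. Let $D$ send the vector $u_k$ in slot $j$ to $e_{\iota(j,k)}$. Then
\[
|DF^{j-1}J|_\cB^2=r^{2j-2}\Big(\|V_1\|_2^2+\sum_k\frac{\sigma_k^2}{\lambda_{\iota(j,k)}}\Big)\le Cr^{2j}j^{2\gamma},
\]
which proves the first property. \eop

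\noindent\textbf{Proof of Theorem~\ref{thm_baire}}. By Lemmas~\ref{lem_std}(iii) and~\ref{lem_kl}, the map $Q\mapsto\EE_Q\phi_n$ is continuous on $\cA_m$ for each $n$. Hence the sets
\[
\mathcal U_N=\bigcup_{n\ge N}\{Q\in\mathcal U:\EE_Q\phi_n<\alpha+1/N\}
\]
are open. They contain all FARMA$(1,1)$ processes in $\mathcal U$, so they are dense by Theorem~\ref{thm_univ}(a). On $\bigcap_N\mathcal U_N$ we have $\liminf_n\EE_Q\phi_n\le\alpha$. It remains to show that a generic $Q$ is not FARMA$(p,q)$ with $p<m$.

Let $m<\infty$. The coefficients for which $\Pi_m$ has dense range form the intersection over $k$ and $N$ of the open sets $\{\Pi:\|\Pi_mx-e_k\|<1/N\text{ for some }x\}$. This intersection is dense. Indeed, if $T$ is a finite matrix and $T_0\in\cB$ is diagonal and injective, then $T+\delta T_0$ has dense range for all but finitely many $\delta$. Suppose that $\Pi_m$ has dense range and that \eqref{farma} holds. Let $q'$ be the exact degree of $\Theta$, with $B_0=I$. The coefficient of $z^{m+q'}$ on the left of \eqref{farma} is $-B_{q'}\Pi_m\ne0$. Thus $p\ge m$.

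Let $m=\infty$. Comparing coefficients in \eqref{farma} shows that a FARMA process satisfies, for some integer $N$,
\begin{equation}\label{meagre}
\|\Pi_j\|\le N\big(\|\Pi_{j-1}\|+\dots+\|\Pi_{j-N}\|\big)\qquad\text{for all }j>N .
\end{equation}
For each $N$ this condition defines a closed set. The set has empty interior, because one can truncate $\Pi$ and add a small coefficient at a distant lag. This proves the main assertion, and the residual set is nonempty by Baire's theorem.

The operator $B$ in \eqref{AB} satisfies $B^m=0$, and $\Pi_j'=(-B)^{j-1}(A+B)$. Adding a small multiple of $T_0$ to $A$ therefore keeps the process in $\cA_m$ and can be used to give $\Pi_1'$ dense range. Then $\Pi_2'=-B\Pi_1'$ determines $B$ and $A$. So the identified FARMA$(1,1)$ processes are dense too, and validity at these suffices.

Finally, let $\wh o_n$ be a consistent order estimator on $\cA_3$. The tests $\phi_n=\mathbf 1\{\wh o_n>5/2\}$ satisfy the hypothesis with $\alpha=0$. They are therefore inconsistent at some process of order $3$, a contradiction. \eop

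\noindent\textbf{Proof of Theorem~\ref{thm_far}}. We use the notation introduced before Lemma~\ref{lem_w}. For a summable sequence $(h_j)$ define
\[
\mu(h)=\EE\Big[W_t^\circ\otimes\sum_jh_jY^\circ_{t-j}\Big].
\]
We first show that $\mu(h)=0$ if and only if $h_j=0$ for all $j>k$. Sufficiency follows from $\EE[W_t^\circ\otimes X_t^\circ]=0$. Conversely, the closed linear span of the coordinates of $Y^\circ_{t-1},Y^\circ_{t-2},\dots$ is the orthogonal sum of the corresponding spans for $X_t^\circ$ and $W_t^\circ$. If $\mu(h)=0$, then for each $x\in H$ the variable $\sum_j\ip{Y_{t-j}^\circ}{h_j^*x}$ lies in the span for $X_t^\circ$. But Assumption~\ref{ass2} and Parseval's identity give
\begin{equation}\label{riesz}
\EE\Big(\sum_j\ip{Y^\circ_{t-j}}{x_j}\Big)^2\ge M^{-2}\sum_j\ip{\Sigma x_j}{x_j}.
\end{equation}
The squared distance of that variable from the span for $X_t^\circ$ is thus at least $M^{-2}\sum_{j>k}\|\Sigma^{1/2}h_j^*x\|^2$. Hence $h_j=0$ for $j>k$. Inequality \eqref{riesz} also shows that $\Omega=\EE[W_t^\circ\otimes W_t^\circ]\ne0$.

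(a) Let $A=(\Pi_1,\dots,\Pi_k):H^k\to H$. Then
\[
\wh\varepsilon_t=\varepsilon_t+n^{-1/2}\sum_jh_jY_{t-j}+(A-\wh A)X_t .
\]
Put $\wh E=n_0^{-1}\sum_{t=k+1}^{n_0}(Y_t-AX_t)\otimes X_t$. The terms $\varepsilon_t\otimes X_t$ are martingale differences, so $\|\wh E\|_2=O_\PP(n_0^{-1/2})=o_\PP(a)$. The definition of $\wh A$ gives $A-\wh A=(A-\wh E/a)K$. Since $A$ is Hilbert--Schmidt, \eqref{Ksmall} yields
\[
\|(A-\wh A)K^{-1/2}\|\le\|AK^{1/2}\|_2+\|\wh E\|_2/a=o_\PP(1).
\]
By \eqref{rec}, $\sum_tW_t\otimes X_t=U_nK^{-1/2}$. Lemma~\ref{lem_w} therefore gives
\[
\Big\|\sum_tW_t\otimes(A-\wh A)X_t\Big\|_2\le\|U_n\|_2\,\|(A-\wh A)K^{-1/2}\|=o_\PP(\sqrt n).
\]
Next, $\sum_t(W_t-W_t^\circ)\otimes\varepsilon_t$ is a martingale with predictable quadratic variation $\tr(\Sigma)\sum_t\|W_t-W_t^\circ\|^2=o_\PP(n)$. It is $o_\PP(\sqrt n)$ by Lemma~\ref{aux}(iv). Lemma~\ref{lem_w} and the ergodic theorem handle the term involving $h$, and we obtain
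\[
T_n=n^{-1/2}\sum_tW_t^\circ\otimes\varepsilon_t+\mu(h)+o_\PP(1).
\]
By Lemma~\ref{aux}(v), $T_n$ converges in law to $\mathcal Z+\mu(h)$, where $\mathcal Z$ is centered Gaussian. Since $W_t^\circ$ and $\varepsilon_t$ are independent, the covariance of $\mathcal Z$ is the tensor product of $\Omega$ and $\Sigma$.

As $\|K\|\le1$, we also have $\|\wh A-A\|=o_\PP(1)$. The Cauchy--Schwarz inequality and the ergodic theorem show that $\wh\Omega\to\Omega$ and $\wh\Sigma\to\Sigma$ in trace norm, in probability. The distribution function of $\|\mathcal Z\|_2^2$ is continuous and strictly increasing on $[0,\infty)$. By Lemma~\ref{aux}(iii), $\wh c_\alpha$ converges in probability to its $(1-\alpha)$-quantile $c_\alpha$. The rejection probability thus tends to $\PP(\|\mathcal Z+\mu(h)\|_2^2>c_\alpha)$. This equals $\alpha$ if $\mu(h)=0$. Otherwise it is larger: in an eigenbasis the coordinates of $\mathcal Z$ are independent, and a nonzero shift makes the square of a centered normal variable strictly stochastically larger.

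(b) Here $h=0$. We have $\|\wh A\|\le\|\wh AK^{-1/2}\|=O_\PP(1/a)=o_\PP(\sqrt n)$. By Lemma~\ref{lem_w},
\[
n^{-1/2}T_n=\frac1n\sum_tW_t\otimes Y_t-\frac1nU_n(\wh AK^{-1/2})^*\longrightarrow\EE[W_t^\circ\otimes Y_t]=\mu(\Pi)\ne0
\]
in probability. Markov's inequality gives $\wh c_\alpha\le\tr(\wh\Omega)\tr(\wh\Sigma)/\alpha=O_\PP(a^{-2})=o_\PP(n)$. Hence the test is consistent. \eop

\noindent\textbf{Proof of Theorem~\ref{thm_dich}}. For $p,q\ge1$, apply Theorem~\ref{thm_baire} with $m=p+1$. For $p\ge1$ and $q=0$, apply Theorem~\ref{thm_far}.

Let $p=0$. Then $S=S_R$ does not depend on $R$, and it vanishes for FMA$(q)$ processes. Conversely, suppose that $S=0$ and let $h>q$. Then $Y_t$ is uncorrelated with $Y_s$ for all $s\le t-h$, and hence with $\varepsilon_{t-h}$ by \eqref{ar}. Thus $\Psi_h\Sigma=0$, so $\Psi_h=0$, and \eqref{farma} holds with $\Theta=\Psi$. By Lemma~\ref{lem_acf}, the test that rejects when $\wh S>n^{-1/4}$ is valid and consistent. \eop

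\noindent\textbf{Proof of Theorem~\ref{thm_norm}}. (a) On $\cN(R,\Lambda)$ we have $S_R=0$. Both assertions follow from Lemma~\ref{lem_acf} and Markov's inequality. For the second, the lemma is applied with a constant for which $Q$ satisfies \eqref{mom}.

(b) If $R_n=o(\sqrt n)$, use part (a) and $S_{R_n}\ge S_\infty>0$. For the converse, note that $\Pi(z)$ is a rational $d\times d$ matrix function for some $d$. It has no poles in $|z|\le1$, and $\Pi(0)=0$. Hence $\Pi_j=OF^{j-1}J$ with a finite-dimensional state space, an operator $F$ of spectral radius less than one, and $O$ and $J$ involving only the first $d$ coordinates \citep[Chapter~1]{HD}. Let $D$ map the state space isometrically into the span of finitely many $e_k$ with $k>d$.

For small $\delta$, \eqref{pert} defines a FARMA$(1,1)$ process $P^\delta$ with operators \eqref{AB}. Their norms are at most $C_0/\delta$. The process $P^\delta$ satisfies \eqref{mom} by continuity, and Lemma~\ref{lem_kl} bounds both relative entropies between $P_n^\delta$ and $Q_n$ by $Cn\delta^2$.

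Suppose that $R_n\ge c\sqrt n$ along a subsequence, and take $\delta=C_0/R_n$. For large $n$ in this subsequence, $P^\delta\in\cN(R_n,\Lambda)$. For any test of level $\alpha$, the data processing inequality gives
\[
(1-\alpha)\log\frac1{1-\EE_Q\phi_n}\le\log2+\KL(P_n^\delta\mid Q_n)\le\log2+Cn/R_n^2 .
\]
The power therefore stays away from one along the subsequence. If $R_n/\sqrt n\to\infty$, the relative entropy tends to zero, and Pinsker's inequality gives the last assertion. \eop

\noindent\textbf{Proof of Theorem~\ref{thm_local}}. Write $\Pi=\Pi^\vartheta$. Call $\vartheta$ \emph{complete} if the sequences $(\wt\Pi_j^*x)_{j\ge1}$, $x\in H$, are dense in $\ell^2(H)$.

\emph{Step 1: a generic parameter is complete.} Let $\beta=(\beta_1,\dots,\beta_m,0,\dots)$, where each $\beta_j$ has finitely many nonzero coordinates. By Lemma~\ref{lem_std}(ii), the set of $\vartheta$ for which $\sum_j\|\wt\Pi_j^*x-\beta_j\|^2<1/N$ for some $x$ is open. Countably many such $\beta$ are dense in $\ell^2(H)$, so it suffices to show that this set is dense.

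Take $\vartheta\in\Xi$ consisting of finite matrices. Choose $d$ such that these matrices and the $\beta_j$ involve only the first $d$ coordinates. Put $v_j=e_{d+j}$, and define finite matrices $F$ and $J$ through
\[
\wt F=\delta\sum_{j<m}v_j\otimes v_{j+1},\qquad\wt J=\sum_{j\le m}\delta^{m-j+1}v_j\otimes\beta_j .
\]
Replace $B_1$ by $B_1-F$ and $A_1$ by $A_1+F+J$, and mark the new quantities by a prime. The new parameter tends to $\vartheta$ as $\delta\to0$. Let $E$ be the projection onto $\mathrm{span}(v_1,\dots,v_m)$. Applying $E$ to $\Theta'(z)\Pi'(z)=\Theta'(z)-\Phi'(z)$ gives $(I-Fz)E\Pi'(z)=Jz$. Hence $E\Pi_j'=F^{j-1}J$, and
\[
(\wt{\Pi'_j})^*v_1=\wt J^*(\wt F^*)^{j-1}v_1=\delta^m\beta_j\qquad\text{for all }j\ge1 .
\]
The choice $x=\delta^{-m}v_1$ reproduces $\beta$ exactly.

\emph{Step 2: local alternatives are close to the model.} Let $\vartheta$ be complete and $\eta>0$. Write $\Theta(z)h(z)=z\sum_{j\ge0}f_jz^j$, where $h(z)=\sum_jh_jz^j$. Since $(e_k\otimes x)\wt\Pi_j=e_k\otimes\wt\Pi_j^*x$, completeness can be applied row by row. It yields a finite matrix $b$ with
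\[
\sum_{j\ge1}\|\wt f_j+\wt b\,\wt\Pi_j\|_2^2\le\eta .
\]
Let $g$ have $A_1$-component $f_0-b$ and $B_1$-component $b$, with all other components zero. Let $\Pi^{(n)}$ be the coefficients of $P^{\vartheta+g/\sqrt n}$. From \eqref{farma},
\[
\big(\Theta(z)+bz/\sqrt n\big)\,\sqrt n\,\big(\Pi^{(n)}(z)-\Pi(z)\big)=z\big(f_0-b\,\Pi(z)\big).
\]
Therefore, in $\cB$ and uniformly on $|z|=1$,
\[
h(z)-\sqrt n\,\big(\Pi^{(n)}(z)-\Pi(z)\big)\longrightarrow z\,\Theta(z)^{-1}\sum_{j\ge1}(f_j+b\,\Pi_j)z^j .
\]
Parseval's identity and Lemma~\ref{lem_kl} give $\limsup_n\KL(Q_n^{(n)}\mid P_n^{\vartheta+g/\sqrt n})\le C\eta$, where $C$ depends only on $\vartheta$. By Pinsker's inequality and \eqref{locvalid}, $\limsup_n\EE_{Q^{(n)}}\phi_n\le\alpha+\sqrt{C\eta}$. Now let $\eta\to0$.

For the last assertion, note that for fixed $n$ and $N$, the set of $h$ for which $\Pi+h/\sqrt n$ satisfies \eqref{meagre} is closed and has empty interior. \eop

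\section{Additional technical results}

\subsection{Entropy and state space representations}

\begin{lemma}\label{lem_std}
(i) Under Assumption~\ref{ass1}, Assumption~\ref{ass2} holds if and only if, for $|z|=1$, the operators $I-\wt\Pi(z)$ and $\wt\Psi(z)$ are bounded with norm at most $M$. They are then inverse to each other.

(ii) We have $\cA_\infty\subset\cP$, and $\vartheta\mapsto\Pi^\vartheta$ maps $\Xi$ continuously into $\cA_\infty$.

(iii) If $\Pi$ defines a process in $\cP$ with constant $M$ and $|\Delta|_*$ is sufficiently small, then $\Pi+\Delta$ defines a process in $\cP$ with constant $2M$.
\end{lemma}

\noindent\textit{Proof}: The lower bound in Assumption~\ref{ass2} is equivalent to $(I-\Pi(z))\Sigma(I-\Pi(z))^*\le M^2\Sigma$. Thus (i) follows from Lemma~\ref{aux}(ii) and the injectivity of $\Sigma^{1/2}$. Part (iii) follows from (i) and a Neumann series.

For (ii), note that $\cB$ is a Banach algebra, because $T\mapsto\wt T$ is multiplicative. Let $T\in\cB$ with $I+T$ invertible. From $\Sigma^{1/2}(I+\wt T)=(I+T)\Sigma^{1/2}$ we see that $I+\wt T$ is injective. It is then invertible by the Fredholm alternative. Together with (i) and compactness of the unit circle, this gives $\cA_\infty\subset\cP$. It also gives $(I+T)^{-1}-I=-T(I+T)^{-1}\in\cB$. Hence $\Pi^\vartheta=\Theta^{-1}(\Theta-\Phi)$ is a $\cB$-valued analytic function on a disc of radius larger than one. Locally in $\vartheta$ the disc can be kept fixed, and the function depends continuously on $\vartheta$. Cauchy's estimates complete the proof. \eop

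\begin{lemma}\label{lem_kl}
Let $Q,P\in\cP$ be Gaussian with the same $\Sigma$ and the same constant $M$. Suppose that their coefficients differ by $\Delta$ with $|\Delta|_*<\infty$. Then
\[
\KL(Q_n\mid P_n)\le2M^{14}\,n\sum_j\|\wt\Delta_j\|_2^2 .
\]
\end{lemma}

\noindent\textit{Proof}: Mark the quantities belonging to $P$ by a prime, and let $\Delta=\Pi'-\Pi$. On the unit circle $\wt\Psi'-\wt\Psi=\wt\Psi'\wt\Delta\wt\Psi$, so
\[
\|\wt\Psi'\wt\Psi'^*-\wt\Psi\wt\Psi^*\|_2\le2M^3\|\wt\Delta(z)\|_2 .
\]
Let $\mathbf T$ and $\mathbf T'$ be the two covariance matrices of $(\lambda_k^{-1/2}\ip{Y_t}{e_k})_{k\le d,\,t\le n}$. They are block Toeplitz, and their symbols are the compressions of $\wt\Psi\wt\Psi^*$ and $\wt\Psi'\wt\Psi'^*$ to the first $d$ coordinates. Their eigenvalues thus lie in $[M^{-2},M^2]$. Each lag occurs at most $n$ times, so Parseval's identity gives $\|\mathbf T-\mathbf T'\|_2^2\le4M^6n\sum_j\|\wt\Delta_j\|_2^2$.

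Let $1+x_i\ge M^{-4}$ be the eigenvalues of $\mathbf T'^{-1/2}\mathbf T\,\mathbf T'^{-1/2}$. The relative entropy of the two normal laws is
\[
\frac12\sum_i\big(x_i-\log(1+x_i)\big)\le\frac12\sum_i\frac{x_i^2}{1+x_i}\le\frac{M^8}2\|\mathbf T-\mathbf T'\|_2^2 .
\]
As $d\to\infty$, the $\sigma$-fields generated by these scores increase to the Borel $\sigma$-field of $H^n$, and the relative entropies increase to $\KL(Q_n\mid P_n)$. \eop

\begin{lemma}\label{lem_real}
Let a process in $\cP$ have $\Pi_j=OF^{j-1}J$ with bounded operators $O,F,J$. Suppose that $F$ has spectral radius less than one and that $O$ has a bounded left inverse $O^-$. Then the process is FARMA$(1,1)$ with $B=-OFO^-$ and $A=OJ-B$.
\end{lemma}

\noindent\textit{Proof}: Since $(-B)^j=OF^jO^-$ for $j\ge1$, the spectral radius of $B$ is less than one and $\Pi_{j+1}=-B\Pi_j$. Therefore $(I+Bz)(I-\Pi(z))=I-Az$. Both factors on the left are invertible for $|z|\le1$. \eop

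\subsection{Autocovariances and predictable weights}

\begin{lemma}\label{lem_acf}
If a process in $\cP$ satisfies \eqref{mom}, then
\[
\EE\|\wh\Gamma(h)-\Gamma(h)\|_2\le\frac{(1+|h|)\Lambda}{\sqrt n},\qquad\EE|\wh S_R-S_R|\le\frac{(p+3)(1+pR)\Lambda}{\sqrt n}.
\]
\end{lemma}

\noindent\textit{Proof}: Let $h\ge0$ and insert $Y_t=\sum_j\Psi_j\varepsilon_{t-j}$. For fixed $i$ and $j$, the centered versions of $\varepsilon_{t-i}\otimes\varepsilon_{t-h-j}$ are orthogonal in $t$ and have second moment at most $\EE\|\varepsilon_0\|^4$. Hence $\EE\|\wh\Gamma(h)-\EE\wh\Gamma(h)\|_2\le\Lambda/\sqrt n$. The bias is at most $h\Lambda/n$. This proves the first bound. The second follows from it, because $\sum_{h\ge1}2^{-h}(1+h+p)=p+3$. \eop

We turn to the recursion \eqref{rec}. Let $Y^\circ$ have any law in $\cP$, with coefficients $\Pi_j$. Let the observed process $Y$ have the same innovations and coefficients $\Pi_j+h_j/\sqrt n$, where $\sum_j\|h_j\|<\infty$. Define $X_t^\circ$ and $G_t^\circ$ from $Y^\circ$, without replacing any curve by zero. Let $V_t^\circ$ be the mean-square projection of $G_t^\circ$ onto the closure of $\{\theta X_t^\circ:\theta\text{ Hilbert--Schmidt}\}$, and put $W_t^\circ=G_t^\circ-V_t^\circ$. These sequences are stationary and ergodic, and $\EE[W_t^\circ\otimes X_t^\circ]=0$. Sums over $t$ without limits run over $n_0<t\le n$.

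\begin{lemma}\label{lem_w}
We have $\max_t\|U_t\|_2=O_\PP(\sqrt n)$ and $\sum_t\|W_t-W_t^\circ\|^2=o_\PP(n)$.
\end{lemma}

\noindent\textit{Proof}: \emph{Step 1: preliminaries.} By a Neumann series, $\sqrt n(Y_t-Y_t^\circ)$ converges in mean square to the stationary linear process with transfer function $\Psi(z)h(z)\Psi(z)$. Hence $\sqrt n(X_t-X_t^\circ)$ converges in mean square, uniformly in $t$, to a stationary sequence $\dot X_t$. Also $\sum_t\|G_t-G_t^\circ\|^2=O_\PP(1)$.

The covariance operator $\Gamma_X$ of $X_t^\circ$ is injective by \eqref{riesz}. Lemma~\ref{lem_acf} gives $\|\wh\Gamma_X-\Gamma_X\|=O_\PP(n_0^{-1/2})$, so
\[
\|K-a(\Gamma_X+aI)^{-1}\|\le\|\wh\Gamma_X-\Gamma_X\|/a=o_\PP(1).
\]
Moreover, $a(\Gamma_X+aI)^{-1}\to0$ strongly. Let $E_d$ be finite-rank orthogonal projections increasing to the identity of $H^k$. Then $\kappa_d:=\|E_dK^{1/2}\|=o_\PP(1)$ for each $d$. Since $\|K\|\le1$, every Hilbert--Schmidt operator $\zeta$ defined on $H^k$ satisfies
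\begin{equation}\label{Ksmall}
\|\zeta K^{1/2}\|_2^2\le2\kappa_d^2\|\zeta\|_2^2+2\|\zeta(I-E_d)\|_2^2 .
\end{equation}
Letting first $n$ and then $d$ tend to infinity, we find for every stationary square-integrable sequence $\zeta_t$ of such operators that
\begin{equation}\label{Ksum}
\sum_t\|\zeta_tK^{1/2}\|_2^2=o_\PP(n).
\end{equation}
Applied to the functionals $\ip{\dot X_t}{\cdot}$, this gives $\sum_t\|K^{1/2}(X_t-X_t^\circ)\|^2=o_\PP(1)$.

\emph{Step 2: the energy identity.} Put $V_t=U_tZ_t$ and $D_t=U_t-U_{t-1}$. By \eqref{rec}, $G_t=V_t+W_t$ and
\[
\|U_t\|_2^2-\|U_{t-1}\|_2^2+\|D_t\|_2^2=2\ip{U_t}{D_t}=2\ip{V_t}{W_t}.
\]
Summing over $t$ shows that $\sum_t\ip{V_t}{W_t}\ge0$ and that, for every $s\le n$,
\begin{equation}\label{energy}
\|U_s\|_2^2+\sum_{n_0<t\le s}\big(\|D_t\|_2^2+\|V_t\|^2+\|W_t\|^2\big)=\sum_{n_0<t\le s}\|G_t\|^2 .
\end{equation}
The right side is $O_\PP(n)$ uniformly in $s$, which proves the first assertion.

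\emph{Step 3: reduction.} We have $W_t-W_t^\circ=V_t^\circ-V_t+(G_t-G_t^\circ)$. The ergodic theorem gives $\sum_t\ip{V_t^\circ}{W_t^\circ}=o_\PP(n)$. Using Step 2,
\begin{align}
\sum_t\|W_t-W_t^\circ\|^2&=\sum_t\ip{V_t^\circ-V_t}{W_t-W_t^\circ}+o_\PP(n)\notag\\
&\le\sum_t\ip{V_t^\circ}{W_t}+\sum_t\ip{V_t}{W_t^\circ}+o_\PP(n).\label{two}
\end{align}
For a fixed Hilbert--Schmidt operator $\theta$,
\[
\sum_t\ip{\theta X_t}{W_t}=\ip{\theta}{U_nK^{-1/2}}=O_\PP(\sqrt{n/a})=o_\PP(n).
\]
Since $\EE\|V_t^\circ-\theta X_t^\circ\|^2$ can be made arbitrarily small, the Cauchy--Schwarz inequality and \eqref{energy} show that the first sum in \eqref{two} is $o_\PP(n)$.

Put $\xi_t=W_t^\circ\otimes X_t^\circ$. The second sum in \eqref{two} equals
\[
\sum_t\ip{U_t}{\xi_tK^{1/2}}+\sum_t\ip{U_tK^{1/2}(X_t-X_t^\circ)}{W_t^\circ}.
\]
The last term is $O_\PP(\sqrt n)\,o_\PP(1)\,O_\PP(\sqrt n)=o_\PP(n)$ by Steps 1 and 2. It remains to treat the first.

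\emph{Step 4: a martingale decomposition.} Each coordinate of $W_t^\circ$ is a mean-square limit of finite sums $\sum_j\ip{\varepsilon_{t-j}}{x_j}$. By Assumption~\ref{ass1} and independence, these sums have uniformly bounded kurtosis. By Fatou's lemma, so do the coordinates. Minkowski's inequality then gives $\EE\|W_t^\circ\|^4<\infty$, and likewise $\EE\|\varepsilon_t\|^4<\infty$.

Let $\cG_t=\sigma(\varepsilon_s:s<t)$. Then $\xi_t$ and $U_t$ are $\cG_t$-measurable, and $K$ is $\cG_{n_0}$-measurable. For $j\ge1$, let $W'$ and $X'$ be the conditional expectations of $W^\circ_{t+j}$ and $X^\circ_{t+j}$ given $\cG_t$. By linearity in the innovations, the two remainders are centered and jointly independent of $\cG_t$. Since $\EE\xi_{t+j}=0$,
\[
\EE[\xi_{t+j}\mid\cG_t]=W'\otimes X'-\EE[W'\otimes X'] .
\]
The mean-square norm of this expression is at most
\[
\big(\EE\|W_t^\circ\|^4\,\EE\|X'\|^4\big)^{1/4}\le C\sum_{l\ge\max(j-k,0)}\|\Psi_l\|,
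\]
which is summable in $j$. Following \cite{Gordin}, set $r_t=\sum_{j\ge1}\EE[\xi_{t+j}\mid\cG_t]$ and $\zeta_t=\xi_t+r_t-r_{t-1}$. Both sequences are stationary and square-integrable, and $\EE[\zeta_t\mid\cG_{t-1}]=0$. Summation by parts gives
\[
\sum_t\ip{U_t}{\xi_tK^{1/2}}=\sum_t\ip{D_t}{(\xi_t+r_t)K^{1/2}}+\sum_t\ip{U_{t-1}}{\zeta_tK^{1/2}}-\ip{U_n}{r_nK^{1/2}}.
\]
The first term on the right is $o_\PP(n)$ by \eqref{Ksum} and \eqref{energy}. The third is $O_\PP(\sqrt n)$. The second is a martingale. By \eqref{Ksmall}, its predictable quadratic variation is at most
\[
2\max_t\|U_t\|_2^2\sum_t\Big(\kappa_d^2\,\EE\big[\|\zeta_t\|_2^2\mid\cG_{t-1}\big]+\EE\big[\|\zeta_t(I-E_d)\|_2^2\mid\cG_{t-1}\big]\Big)
\]
for every $d$, and hence is $o_\PP(n^2)$. By Lemma~\ref{aux}(iv), the martingale is $o_\PP(n)$. \eop

\section{Auxiliary lemmas}

We have used the following standard facts. All spaces are separable Hilbert spaces.

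\begin{lemma}\label{aux}
\begin{itemize}
\item[(i)] \citep{BP} If $\sum_{j\ge0}\|T_j\|<\infty$ and $\sum_jT_jz^j$ is invertible for $|z|\le1$, then the Taylor coefficients of the inverse are summable in norm.
\item[(ii)] \citep{Douglas} For bounded operators, $SS^*\le c^2TT^*$ holds if and only if $S=TU$ for some $U$ with $\|U\|\le c$.
\item[(iii)] \citep{Simon} The singular values of compact operators satisfy $s_{i+j-1}(ST)\le s_i(S)s_j(T)$. For positive trace class operators, $\sum_k|s_k(S)-s_k(T)|$ is at most the trace norm of $S-T$.
\item[(iv)] \citep{Lenglart} If $\mathcal M$ is a square-integrable martingale starting at zero, with predictable quadratic variation $\langle\mathcal M\rangle$, then $\PP(\|\mathcal M_n\|^2>x)\le y/x+\PP(\langle\mathcal M\rangle_n>y)$ for all $x,y>0$.
\item[(v)] \citep{Walk} If $\zeta_t$ are stationary, ergodic and square-integrable martingale differences, then $n^{-1/2}\sum_{t=1}^n\zeta_t$ converges in law to a centered Gaussian element with the covariance of $\zeta_1$.
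\end{itemize}
\end{lemma}

\end{document}
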